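# Approximately Consistent Diffusion Models: A Feynman–Kac Analysis of Error Propagation and Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be trained from noisy data alone. Its denoiser is fitted above the noise level of the data. Below that level it is only required to be *consistent*, meaning a martingale along its own sampler. The guarantees for this method assume zero training error, and how errors propagate has remained open.

First, we answer this question for nearly conservative scores. Differentiating a Feynman–Kac formula for the sampler density gives an exact expression for the gap between the network's score and the score of its own samples. From it we obtain a KL bound on path space that involves neither the dimension nor any Lipschitz constant. A total error $\varepsilon$ at noise variance $T$ grows to $\varepsilon^{t/T}$, up to logarithms, at variance $t<T$, and to $\log(1/\varepsilon)^{-1/2}$ at the output. Both rates are sharp.

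Second, the objective used in practice does not enforce conservativeness, and we show that it is unstable. There are exactly consistent denoisers with arbitrarily small excess risk and arbitrarily wrong output. One scalar constraint repairs this, because the curl energy of a consistent model equals the excess second moment of its samples, up to the denoising error.

## 1 Introduction

Diffusion models are usually trained by adding noise to clean samples and learning to remove it. In many imaging problems the samples are already noisy. Regression then gives the denoiser only at noise levels above that of the data, while the sampler needs it all the way down to zero.

Daras, Dagan, Dimakis and Daskalakis (2023) proposed a way to reach the missing levels. They call a denoiser *consistent* if it predicts the mean output of the sampler that it drives. Their Theorem 3.2 states that a consistent denoiser with a conservative score is the exact denoiser of some distribution. It is therefore correct everywhere once it is correct at one noise level. Daras, Dimakis and Daskalakis (2024) built on this result an objective for training from noisy data, and Kruse, Baldassari and Dokmanić (2026) extended the approach to other noise models.

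These results concern exact minimizers, and they leave two questions. First, a trained network has a small error on the data and a small consistency loss. What does that imply about its samples? Daras, Cherapanamjeri and Daskalakis (2025) list this as a limitation of the method: the guarantees need perfect learning, and "it is unclear how errors propagate." The obstacle is that consistency is a Burgers equation, solved here in its ill-posed direction. Second, the uniqueness theorem assumes a conservative score, but the objective does not impose one. Does the omission matter?

**Contributions.** We answer both questions. Our starting point is the surrogate-path method of Porteous, Parulekar, Motsch, Shakkottai and Delgadino (2026). They write the ratio of a sampler's density to a surrogate density as an expectation over *forward noising* paths, in order to compute the bias of diffusion posterior sampling. We observe that the gradient of their reaction term is the consistency residual, up to a factor of $t$.

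**(i) A dimension-free stability theorem.** In Section 3 we bound the KL divergence between a sampler's trajectory and the forward noising of its own output by its consistency, curl and initialization errors (Theorem 1). The constant on the consistency error is optimal.

**(ii) Sharp rates of error propagation.** In Section 4 we bound the error of the marginals, the denoiser and the output below the training noise level. For the marginals and the output we give matching examples (Theorem 2).

**(iii) An instability and its repair.** In Section 5 we show that near-minimizers of the published objective can sample the wrong law, even for Gaussian data in the plane (Theorem 3). Stability returns, with no assumption on the curl, if the second moment of the samples is not too large (Theorem 4).

## 2 Background and Related Work

**Score-based models.** Let $X\sim p$ in $\mathbb R^d$ with $\mathbb E|X|^2<\infty$. We index noise by its variance, and write $\gamma_t=\mathcal N(0,tI)$ and $p_t=p*\gamma_t$. By Tweedie's formula, the optimal denoiser is $h^*(x,t)=x+t\nabla\log p_t(x)$.

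A *model* is a vector field $s(x,t)$, with denoiser $h=x+ts$. Its sampler runs from level $T$ down to level $0$:

$$
Y_t=Y_T+\int_t^T s(Y_u,u)\,du+\int_t^T dB_u,\qquad Y_T\sim q_T. \tag{1}
$$

Stochastic integrals are Itô integrals in the sampler's clock, which advances as the level decreases. We write $q_t$ for the law of $Y_t$, $\nu$ for the law of the output $Y_0$, and $\nu_t=\nu*\gamma_t$.

For a field $F$ we set $F_t=F(Y_t,t)$ and $\|F_t\|^2=\mathbb E|F_t|^2$, with the Frobenius norm on matrices. Jacobians are $(\nabla F)_{ij}=\partial_jF_i$. The drift of $F_t$ along the sampler is $\mathcal DF$, where

$$
\mathcal D=\tfrac12\Delta+s\cdot\nabla-\partial_t .
$$

**Consistency.** A denoiser is consistent if $h(x,t)=\mathbb E[Y_0\mid Y_t=x]$. We measure violations globally and locally by

$$
b_t=h_t-\mathbb E[Y_0\mid Y_t],\qquad R=\mathcal Dh=t\,r,\qquad\text{where } r=\mathcal Ds .
$$

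The objective of Daras et al. (2024) adds two terms. One is a denoising loss above the noise level of the data. The other is the mean square of

$$
\mathbb E[h_{t-\eta}\mid Y_t]-h_t=\eta R_t+o(\eta)
$$

for short lags $\eta$, along model trajectories started from noisy data. The score is conservative when its curl $A=\nabla s-(\nabla s)^\top$ vanishes.

**Earlier estimates.** Lai et al. (2023) penalize a Fokker–Planck residual that agrees with $r$, up to sign, for conservative scores. Their likelihood bounds use the score error at all noise levels, and contain constants that depend on the network's regularity. Deveney et al. (2023) use a related residual to compare the ODE and SDE samplers. Neither work addresses recovery below the training noise level.

Gaussian deconvolution is known to have logarithmic statistical rates (Carroll and Hall, 1988; Dedecker and Michel, 2013). Lu, Wu and Yu (2025) discuss this barrier for diffusion models. Those results do not say whether a small consistency loss achieves any rate.

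**Reciprocal characteristics.** The fields $r$ and $A$ both vanish exactly when (1) has the bridges of Brownian motion (Clark, 1991). Lemma 1 below is a relative of the integration by parts formulas of Föllmer (1986) and Roelly and Thieullen (2005). Chiarini, Cipriani and Conforti (2017) compare bridges by Stein's method. Our estimates use only mean squares of $r$ and $A$ along the sampler, which is the kind of control a training loss provides.

## 3 Approximate Consistency via Surrogate Paths

We make three qualitative assumptions. No constant in them enters any bound.

- **(A1)** The field $s$ is smooth on $\mathbb R^d\times(0,T]$. On each strip $\delta\le t\le T$, its spatial derivatives of orders one to three are bounded, and $\partial_ts$ and $\nabla\partial_ts$ grow at most linearly.
- **(A2)** The law $q_T$ has a positive $C^1$ density, with finite second moment and finite Fisher information.
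- **(A3)** As $t\downarrow0$, $Y_t\to Y_0$ almost surely and in $L^2$, and $h_t\to Y_0$ in $L^2$.

Assumption (A3) is the boundary condition $h(x,0)=x$, read along trajectories. It allows the score to blow up at $t=0$.

**The surrogate path.** Suppose for a moment that $s=\nabla\log\mu_t$ for a curve of positive functions $\mu_t$. This surrogate solves the Fokker–Planck equation of (1) with an extra reaction coefficient

$$
c=\frac{\tfrac12\Delta\mu_t-\partial_t\mu_t}{\mu_t}.
$$

The score cancels from the equation for the ratio $\psi_t=q_t/\mu_t$, leaving $-\partial_t\psi=\frac12\Delta\psi-c\psi$. The forward-path formula of Porteous et al. (2026) then reads, formally,

$$
\psi_t(x)=\mathbb E\Big[\psi_T(x+W_{T-t})\exp\Big(-\int_t^Tc(x+W_{u-t},u)\,du\Big)\Big]. \tag{2}
$$

Training does not control $c$, but it does control $\nabla c=r$. We therefore take the logarithmic gradient of (2). Moving $x$ translates the whole forward path, so no Jacobian of the sampler's flow appears. This is what keeps Lipschitz constants out of the estimates.

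The quantity $-\nabla\log\psi_t$ equals the *score gap*

$$
w=s-\nabla\log q_t ,
$$

which is defined even when no surrogate exists. In that case the differentiated formula acquires one more term.

**Lemma 1** (Score gap). *For $0<t\le T$, the law $q_t$ has finite Fisher information, and*

$$
w_t=\mathbb E\Big[\,w_T+\int_t^T r_u\,du+\int_t^TA_u\,dB_u\ \Big|\ Y_t\Big]. \tag{3}
$$

**The stability theorem.** Define the scale-invariant errors

$$
\varepsilon_{\rm init}^2=T\|w_T\|^2,\qquad
\varepsilon_{\rm curl}^2=\int_0^Tt\|A_t\|^2dt,
$$

$$
\varepsilon_{\rm loc}^2=\int_0^T\|R_t\|^2dt,\qquad
\varepsilon_{\rm glob}^2=\int_0^T\frac{\|b_t\|^2}{t^2}dt .
$$

Let $Q$ be the law of the trajectory $(Y_t)_{0\le t\le T}$. Let $P^\nu$ be the law of Brownian motion on $[0,T]$ started from the output law $\nu$.

**Theorem 1.** *Suppose that $\varepsilon_{\rm loc}$ and $\varepsilon_{\rm curl}$ are finite, and put*

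$$
\mathcal E=\sqrt{2\,\varepsilon_{\rm glob}\,\varepsilon_{\rm loc}}+\sqrt{\varepsilon_{\rm init}^2+\varepsilon_{\rm curl}^2}.
$$

*Then*

$$
\int_0^T\big\|s_t-\nabla\log\nu_t(Y_t)\big\|^2dt\ \le\ 2\,\mathrm{KL}(Q\,\|\,P^\nu)\ \le\ \mathcal E^2 . \tag{4}
$$

*Moreover $\varepsilon_{\rm glob}\le2\varepsilon_{\rm loc}$, so the first term of $\mathcal E$ is at most $2\varepsilon_{\rm loc}$. It cannot be replaced by a smaller multiple of $\varepsilon_{\rm loc}$.*

Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B.

**Discussion of Theorem 1.** A nearly consistent, nearly conservative model is close to the exact diffusion model of its own output. This is the quantitative form of the first half of the theorem of Daras et al. (2023). The data distribution plays no role. For the usual initialization $q_T=\gamma_T$ we have $\varepsilon_{\rm init}^2=\|h_T\|^2/T$, so every term is determined by the model alone.

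The product form of $\mathcal E$ gives two sufficient conditions. Either the local residual is small, or it is merely bounded and the global violation $\varepsilon_{\rm glob}$ is small. We do not know whether the bound on $\varepsilon_{\rm loc}$ can be dropped in the second case. All our results concern population losses and the continuous-time sampler.

## 4 Error Propagation Below the Training Noise

Now let $T$ be a level at which noisy data are available, and start the sampler from $q_T=p_T$. Then

$$
\varepsilon_{\rm init}^2=\frac1T\int|h(x,T)-h^*(x,T)|^2\,p_T(dx)
$$

is the normalized excess denoising risk at this one level. Theorem 1 says that $\nu*\gamma_T$ is close to $p*\gamma_T$. The nonlinear ill-posed problem has thus been reduced to linear deconvolution.

We compare outputs through their $\ell$-dimensional marginals:

$$
\mathsf d_\ell(\nu,p)=\sup_{\Pi,f}\Big|\int f\big(\Pi x/\sqrt T\big)\,(\nu-p)(dx)\Big| .
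$$

Here $\Pi:\mathbb R^d\to\mathbb R^\ell$ has orthonormal rows, and $f$ is $1$-Lipschitz with $|f|\le1$. For $\ell=d$ this is the bounded-Lipschitz distance.

**Theorem 2.** *Let $q_T=p_T$ and $\mathcal E\le\varepsilon$, where $0<\varepsilon\le\frac12$. Put $L=\log(1/\varepsilon)$.*

*(i) **Positive noise levels.** For $0<t\le T$,*

$$
\mathrm{TV}(q_t,p_t)\le8(1+L)^{d/2}\,\varepsilon^{t/T}. \tag{5}
$$

*There is also a function $\eta\ge0$ with $\int_0^T\eta(t)^2\,dt/t\le\varepsilon^2$ such that*

$$
\mathbb E\Big[1\wedge\frac{|h_t-h^*_t|}{\sqrt t}\Big]\le C_d(1+L)^{(d+1)/2}\,\varepsilon^{t/T}+\eta(t). \tag{6}
$$

*(ii) **The output.** We have $\mathsf d_\ell(\nu,p)\le C_\ell/\sqrt L$, where $C_\ell$ depends only on $\ell$.*

*(iii) **Sharpness.** For $0<t<T$ the exponent $t/T$ in (5) cannot be increased, and the order $L^{-1/2}$ in (ii) is attained. Both statements hold already for $d=1$, Gaussian data, and $\varepsilon_{\rm loc}=\varepsilon_{\rm curl}=0$.*

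The proof is in Appendix C. If the errors decay as any power of the sample size $n$, the output error is $O((\log n)^{-1/2})$, the usual order for Gaussian deconvolution. At generation time the sampler may reach level $T$ with a law at total variation distance $\zeta$ from $p_T$. The bounds in (5) and (ii) then increase by at most $2\zeta$.

**Remark 1** (Accuracy on an open set). Daras et al. (2023) need exactness only on a nonempty open set $U$, at one level $t_0$. This statement is stable too. Take a sequence of models with arbitrary initial laws, horizons at least $t_0$, tight output laws, and $\varepsilon_{\rm init}+\varepsilon_{\rm loc}+\varepsilon_{\rm curl}\to0$. If $\int_U|h-h^*|(x,t_0)\,q_{t_0}(dx)\to0$, then the outputs converge weakly to $p$. See Appendix C.

## 5 Instability of the Consistency Objective

Theorem 2 needs a small curl, which the published objective does not penalize. One might hope that consistency and accuracy on the data force the curl to be small. The next example shows that they do not.

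**A consistent model with the wrong output.** Let $p=\mathcal N(0,I_2)$, observed at noise level $1$. For $\lambda>0$ and $k\ge2$, define

$$
s(x,t)=\frac{\big(-x_1,\ -x_2+g(x_1,t)\big)}{1+t},\qquad
g(x_1,t)=\lambda k^2\exp\Big(-\frac{k^2t}{2(1+t)}\Big)\cos\frac{kx_1}{1+t}. \tag{7}
$$

**Theorem 3.** *The denoiser of (7) is exactly consistent at every $(x,t)$, satisfies $h(x,0)=x$, and obeys*

$$
\sup_{x\in\mathbb R^2,\ t\ge1}|h(x,t)-h^*(x,t)|\le\lambda k^2e^{-k^2/4}.
$$

*Yet for every $k\ge2$ and $T\ge1$, the sampler started from $p_T$ satisfies*

$$
\mathbb E|Y_0|^2-\mathbb E|X|^2\ge\frac{\lambda^2}2,\qquad W_1(\nu,p)\ge\frac\lambda4-1 .
$$

*For $\lambda=T=1$, also $\mathsf d_1(\nu,p)\ge\frac1{10}$.*

The proof is in Appendix D. As $k\to\infty$, these models form a minimizing sequence for the objective of Daras et al. (2024), whatever lags are used. Hence no bound on the output error can tend to zero with the excess value of that objective. This does not contradict their theorem, which concerns exact minimizers. The curl of (7) also tends to zero at all levels $t\ge1$, so checking conservativeness only where data are available does not help.

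**A second-moment check.** The samples in Theorem 3 are too spread out, and this is a general effect of curl. For an exact denoiser, $|h|^2+t\operatorname{div}h$ is the posterior second moment, so it is a martingale. For a denoiser that is only consistent, its drift is $\frac12t^2|A|^2\ge0$. Because the drift has a sign, one scalar measurement controls it along the entire trajectory.

We rescale so that $T=1$.

**Theorem 4.** *Let $q_1=p_1$ and $\varepsilon_{\rm loc}<\infty$. Nothing is assumed about $\varepsilon_{\rm curl}$.*

*(i) **Curl is excess second moment.** The following identity holds, with all terms finite:*

$$
\begin{aligned}
\mathbb E|Y_0|^2-\mathbb E|X|^2={}&\frac12\int_0^1t^2\|A_t\|^2dt+\mathbb E\big[(h_1-h_1^*)\cdot(h_1+Y_1)\big]\\
&+\int_0^1\mathbb E\big[R_t\cdot(h_t+Y_t+tw_t)\big]dt .
\end{aligned} \tag{8}
$$

*(ii) **Stability.** Let $m^2=\mathbb E|X|^2+d$, and suppose that*

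$$
\big(\mathbb E|Y_0|^2-\mathbb E|X|^2\big)_++m(\varepsilon_{\rm init}+\varepsilon_{\rm loc})\le\beta,\qquad 0<d\beta\le\tfrac12 .
$$

*Then $\int_0^1t^2\|A_t\|^2dt\le28\beta$. Moreover, for $0<t\le1$ and a universal constant $C$,*

$$
\mathsf d_\ell(\nu,p)\le\frac{C_\ell}{\sqrt{\log(1/(d\beta))}},\qquad
\mathrm{TV}(q_t,p_t)\le\frac{C}{\sqrt t}\Big(1+\log\frac1\beta\Big)^{(d+1)/2}\beta^{t/2}. \tag{9}
$$

The proof is in Appendix E. The number $m^2$ is the second moment of the noisy data, so $\mathbb E|X|^2=m^2-d$ can be estimated without clean samples. The added condition is one-sided and involves no derivatives of the network. In fixed dimension it restores the optimal output rate of Theorem 2.

## Reproducibility Statement

The paper has no experiments. The appendices contain all proofs and state the stochastic-analysis results on which they rely.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

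## References

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 1988.

A. Chiarini, A. Cipriani and G. Conforti. Approximating conditional distributions. arXiv preprint, 2017.

J. M. C. Clark. A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, 1991.

G. Daras, Y. Dagan, A. G. Dimakis and C. Daskalakis. Consistent diffusion models: mitigating sampling drift by learning to be consistent. *NeurIPS*, 2023. arXiv:2302.09057.

G. Daras, A. G. Dimakis and C. Daskalakis. Consistent diffusion meets Tweedie: training exact ambient diffusion models with noisy data. *ICML*, 2024. arXiv:2404.10177.

G. Daras, Y. Cherapanamjeri and C. Daskalakis. How much is a noisy image worth? Data scaling laws for ambient diffusion. *ICLR*, 2025. arXiv:2411.02780.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.

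T. Deveney, J. Stanczuk, L. M. Kreusser, C. Budd and C.-B. Schönlieb. Closing the ODE-SDE gap in score-based diffusion models through the Fokker–Planck equation. arXiv:2311.15996, 2023.

H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.

S. G. Krein and O. I. Prozorovskaya. Analytic semigroups and incorrect problems for evolutionary equations. *Dokl. Akad. Nauk SSSR*, 1960.

F. Kruse, L. Baldassari and I. Dokmanić. Learning clean generative processes from noisy measurements. arXiv:2610.42036, 2026.

C.-H. Lai, Y. Takida, N. Murata, T. Uesaka, Y. Mitsufuji and S. Ermon. FP-Diffusion: improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML*, 2023.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

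H. Lu, Q. Wu and Y. Yu. Stochastic forward–backward deconvolution: training diffusion models with finite noisy datasets. *ICML*, 2025.

A. Millet, D. Nualart and M. Sanz. Integration by parts and time reversal for diffusion processes. *Ann. Probab.*, 1989.

X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.*, 2013.

W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai and M. G. Delgadino. Diffusion-based posterior sampling: a Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.

S. Roelly and M. Thieullen. Duality formula for the bridges of a Brownian diffusion: application to gradient drifts. *Stochastic Process. Appl.*, 2005.

## Appendix A. The Score Gap

### A.1 Three standard facts

**(F1) Time reversal** (Föllmer, 1986; Millet, Nualart and Sanz, 1989). Consider a diffusion with unit noise on a compact time interval. Suppose its drift $v$ is uniformly Lipschitz in space with linear growth, and its marginal densities $\rho$ have gradients that are locally integrable in space and time. Then its time reversal is, in its own filtration, a diffusion with unit noise and drift $-v+\nabla\log\rho$.

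**(F2) Entropy and drift** (Léonard, 2012; Lehec, 2013). Suppose $Z_t=Z_0+\int_0^tv_u\,du+W_t$, where $W$ is a Brownian motion in a filtration to which $Z$ and $v$ are adapted. Then

$$
\mathrm{KL}\big(\mathrm{Law}(Z)\,\|\,\mathrm{Law}(Z_0+W)\big)\le\tfrac12\,\mathbb E\!\int|v_u|^2du .
$$

Conversely, suppose the coordinate process is Brownian motion plus a drift under $P$, and $\mathrm{KL}(Q\|P)<\infty$. Then under $Q$ it has an additional drift $v$ with $\frac12\mathbb E_Q\int|v_u|^2du\le\mathrm{KL}(Q\|P)$.

**(F3) Hardy's inequality.** $\int_0^T\big(\frac1t\int_0^tf\big)^2dt\le4\int_0^Tf^2$.

### A.2 Proof of Lemma 1

Fix $t>0$ and $f\in C_c^\infty(\mathbb R^d)$. For $u\in[t,T]$, let $\varphi(x,u)=\mathbb E[f(Y_t)\mid Y_u=x]$. By (A1), $\varphi$ is smooth, it is bounded along with its first two spatial derivatives, and it solves the Kolmogorov equation $\mathcal D\varphi=0$. Differentiating this equation gives $\mathcal D\nabla\varphi=-(\nabla s)^\top\nabla\varphi$. Itô's formula yields

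$$
f(Y_t)=\varphi_T+\int_t^T(\nabla\varphi)_u\cdot dB_u,
$$

$$
\mathbb E\nabla f(Y_t)=\mathbb E(\nabla\varphi)_T-\mathbb E\int_t^T\big((\nabla s)^\top\nabla\varphi\big)_u\,du .
$$

Integration by parts against $q_T$ gives

$$
\mathbb E(\nabla\varphi)_T=-\mathbb E\big[\varphi_T\nabla\log q_T(Y_T)\big]=-\mathbb E\big[f(Y_t)\nabla\log q_T(Y_T)\big].
$$

By the Itô isometry,

$$
\mathbb E\int_t^T\big((\nabla s)^\top\nabla\varphi\big)_u\,du=\mathbb E\Big[f(Y_t)\int_t^T(\nabla s)_u^\top dB_u\Big].
$$

Hence $\mathbb E\nabla f(Y_t)=-\mathbb E[f(Y_t)\,\Xi]$, where

$$
\Xi=\nabla\log q_T(Y_T)+\int_t^T(\nabla s)_u^\top dB_u\in L^2 .
$$

The law $q_t$ has a positive density by Girsanov's theorem. The last identity says that $\nabla\log q_t(Y_t)=\mathbb E[\Xi\mid Y_t]$, so the Fisher information is finite. Itô's formula also gives

$$
s_t=s_T+\int_t^Tr_u\,du+\int_t^T(\nabla s)_u\,dB_u .
$$

Subtracting $\Xi$ and conditioning on $Y_t$ proves (3). ∎

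### A.3 Consequences

The stochastic integral in (3) is orthogonal to $w_T$. Therefore

$$
\|w_t\|\le\Big\|\int_t^Tr_u\,du\Big\|+\Big(\|w_T\|^2+\int_t^T\|A_u\|^2du\Big)^{1/2}. \tag{10}
$$

Since $r=R/t$, Cauchy–Schwarz bounds the first term by $\varepsilon_{\rm loc}/\sqrt t$.

By (F1), for each $\delta>0$,

$$
Y_t=Y_\delta-\int_\delta^tw_u\,du+W^\delta_t,\qquad\delta\le t\le T, \tag{11}
$$

where $W^\delta$ is a Brownian motion started from $0$ at level $\delta$. By the Markov property, it is one in the filtration $\sigma(Y_u:0\le u\le t)$. Then (F2) and Pinsker's inequality give

$$
\mathrm{TV}(q_t,\,q_\delta*\gamma_{t-\delta})\le\frac12\Big(\int_\delta^T\|w_u\|^2du\Big)^{1/2}. \tag{12}
$$

Finally, suppose $\varepsilon_{\rm loc}<\infty$. Apply Itô's formula to $h$ between levels $t$ and $\delta$, condition on $Y_t$, and let $\delta\downarrow0$ using (A3). This gives

$$
b_t=-\mathbb E\Big[\int_0^tR_v\,dv\ \Big|\ Y_t\Big],\qquad\|b_t\|\le\int_0^t\|R_v\|\,dv\le\sqrt t\,\varepsilon_{\rm loc}. \tag{13}
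$$

## Appendix B. Proof of Theorem 1

We first estimate the residual term in (10), then pass to path space, and then check the constant.

**Step 1: The integrated residual.** By (13) and (F3), $\varepsilon_{\rm glob}\le2\varepsilon_{\rm loc}$. Fubini's theorem and (13) give

$$
\begin{aligned}
\int_0^T\Big\|\int_t^Tr_u\,du\Big\|^2dt
&=\int_0^T\!\!\int_0^T(u\wedge v)\,\mathbb E[r_u\cdot r_v]\,dv\,du\\
&=2\int_0^T\mathbb E\Big[r_u\cdot\int_0^uR_v\,dv\Big]du\\
&=-2\int_0^T\mathbb E\Big[R_u\cdot\frac{b_u}u\Big]du\ \le\ 2\,\varepsilon_{\rm loc}\,\varepsilon_{\rm glob}.
\end{aligned} \tag{14}
$$

The third equality uses that $r_u$ is a function of $Y_u$. The integrals converge absolutely, because (F3) and Cauchy–Schwarz bound them by $4\varepsilon_{\rm loc}^2$.

Now take the $L^2(dt)$ norm of (10). Since $\int_0^T\int_t^T\|A_u\|^2du\,dt=\varepsilon_{\rm curl}^2$, we obtain

$$
\int_0^T\|w_t\|^2dt\le\mathcal E^2 .
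$$

**Step 2: Path space.** The process $W_t=Y_t-Y_0+\int_0^tw_u\,du$ is now well defined and continuous. By (11), its increments after any $\delta>0$ are Brownian and independent of the path up to level $\delta$. Letting $\delta\downarrow0$ shows that $W$ is a Brownian motion in the filtration $\sigma(Y_u:u\le t)$. The first part of (F2) gives $2\,\mathrm{KL}(Q\|P^\nu)\le\mathcal E^2$.

Next read paths from level $T$ down to level $\delta$. The drift is $s$ under $Q$, and it is $\nabla\log\nu_t$ under $P^\nu$ by (F1). The second part of (F2), followed by $\delta\downarrow0$, gives the left inequality in (4).

**Step 3: The constant.** Let $d=1$, $q_T=\mathcal N(0,1+T)$ and $\omega\in C_c^\infty(0,T)$. Put $a(t)=\int_t^T\omega$ and

$$
s(x,t)=-\frac{x-a(t)}{1+t}+\omega(t).
$$

Then $Y_t-a(t)$ is the exact reverse diffusion for $\mathcal N(0,1)$, and $r=-\omega'$. Thus $\varepsilon_{\rm init}=\varepsilon_{\rm curl}=0$ and $\varepsilon_{\rm loc}^2=\int t^2\omega'^2$. The Cameron–Martin formula gives $2\,\mathrm{KL}(Q\|P^\nu)=\int\omega^2$.

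Write $\omega(t)=t^{-1/2}\chi(\log t)$. Then

$$
2\,\mathrm{KL}(Q\|P^\nu)=\int\chi^2,\qquad\varepsilon_{\rm loc}^2=\int\Big(\chi'^2+\frac{\chi^2}4\Big).
$$

Dilating $\chi$ inside $(-\infty,\log T)$ sends the ratio of these two quantities to $4$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Two deconvolution estimates

The first estimate is logarithmic convexity for an analytic semigroup, in the manner of Krein and Prozorovskaya (1960). The second is the usual band-limited kernel argument, as in Nguyen (2013).

**Lemma 2.** *Let $\pi,\pi'$ be probability measures on $\mathbb R^d$, and put $D(t)=\mathrm{TV}(\pi*\gamma_t,\pi'*\gamma_t)$.*

*(a) If $0<a\le t\le S$, then $D(t)\le(t/a)^{d/2}D(S)^{(t-a)/S}$.*

*(b) If $0<S\le T$ and $K\ge1$, then $\mathsf d_\ell(\pi,\pi')\le C_\ell\big(K^{-1}+e^{K^2}D(S)\big)$.*

*Proof.* (a) For $\operatorname{Re}z>0$, the kernels $\gamma_z=(2\pi z)^{-d/2}e^{-|x|^2/2z}$ form a holomorphic convolution semigroup in $L^1$, with

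$$
\|\gamma_z\|_{L^1}=(|z|/\operatorname{Re}z)^{d/2}.
$$

Fix $|f|\le1$ and put

$$
F(z)=\tfrac12\,z^{-d/2}\int f(x)\,\big((\pi-\pi')*\gamma_z\big)(x)\,dx .
$$

On the strip $a\le\operatorname{Re}z\le a+S$ we have $|F|\le a^{-d/2}$. On its right edge, write $\gamma_z=\gamma_S*\gamma_{z-S}$ and use $|z-S|\le|z|$ to get $|F|\le a^{-d/2}D(S)$. Apply the three-lines theorem at $z=t$, and take the supremum over $f$.

(b) Rescale so that $T=1$. Projection does not increase $D(S)$, so we may work in $\mathbb R^\ell$. Fix a Schwartz function $\kappa$ with $\int\kappa=1$ and $\hat\kappa$ supported in the unit ball. Let $\kappa_K=K^\ell\kappa(K\,\cdot)$.

For an admissible $f$ we have $\sup|f-f*\kappa_K|\le C_\ell/K$. Also $\kappa_K=j*\gamma_S$, where $\hat j(\xi)=\hat\kappa(\xi/K)e^{S|\xi|^2/2}$, and

$$
\|j\|_{L^1}\le C_\ell\|\hat j\|_{H^\ell}\le C_\ell' e^{K^2}.
$$

Hence $\big|\int f*\kappa_K\,d(\pi-\pi')\big|\le2\|j\|_{L^1}D(S)$, and the claim follows. ∎

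### C.2 Upper bounds

Theorem 1 and Pinsker's inequality give $\mathrm{TV}(q_t,\nu_t)\le\varepsilon/2$ for every $t$. In particular $\mathrm{TV}(p_T,\nu_T)\le\varepsilon$.

Part (ii) follows from Lemma 2(b) with $K^2=L/2$. If $L<2$ it is trivial, since $\mathsf d_\ell\le2$.

For (i), put $a=t/(2+L)$ and $\Phi=e^2(1+L)^{d/2}\varepsilon^{t/T}$. Lemma 2(a) at level $t-a$ gives

$$
\mathrm{TV}(p_t,\nu_t)\le\mathrm{TV}(p_{t-a},\nu_{t-a})\le(1+L)^{d/2}\varepsilon^{(t-2a)/T}\le\Phi .
$$

Adding $\varepsilon/2$ proves (5). Since $\|\nabla\gamma_a\|_{L^1}\le\sqrt{d/a}$, we also have

$$
\sqrt t\,\|\nabla p_t-\nabla\nu_t\|_{L^1}\le2\sqrt{d(2+L)}\,\Phi . \tag{15}
$$

For (6), let $\eta(t)=\sqrt t\,\|s_t-\nabla\log\nu_t(Y_t)\|$. By (4), $\int\eta^2dt/t\le\varepsilon^2$. By the triangle inequality and (5), it remains to bound

$$
\int\big(1\wedge\sqrt t\,|\nabla\log\nu_t-\nabla\log p_t|\big)\,dp_t .
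$$

Let $G=\{|\nu_t-p_t|\le p_t/2\}$. Then $p_t(G^c)\le4\Phi$. On $G$ we have $p_t\le2\nu_t$, so

$$
p_t|\nabla\log\nu_t-\nabla\log p_t|\le2|\nabla\nu_t-\nabla p_t|+2|\nu_t-p_t|\,|\nabla\log p_t| .
$$

The first term is controlled by (15). For the second, put $K=\sqrt d+\sqrt{2L}$. Since $2|\nu_t-p_t|\le p_t$ on $G$,

$$
\sqrt t\int_G2|\nu_t-p_t|\,|\nabla\log p_t|\le4K\Phi+\int\big(\sqrt t\,|\nabla\log p_t|-K\big)_+dp_t .
$$

By Tweedie's formula, $-\sqrt t\,\nabla\log p_t$ is a conditional expectation of a standard Gaussian vector $\xi$. Jensen's inequality and Gaussian concentration bound the last integral by $\mathbb E(|\xi|-K)_+\le2\varepsilon$. Summing the terms proves (6).

### C.3 Sharpness

Take $d=T=1$ and $p=\mathcal N(0,v)$ with $v\ge1$. Let $\rho=(1+\frac12\sin kx)\,p$. Then

$$
\rho_t=\Big(1+\frac{a_t}2\sin\frac{kvx}{v+t}\Big)p_t,\qquad a_t=\exp\Big(-\frac{k^2vt}{2(v+t)}\Big).
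$$

Use the model $s=\nabla\log\rho_t$, started from $p_1$. It has $r=0$ and $A=0$, so

$$
\mathcal E=\varepsilon_{\rm init}\le\varepsilon:=ka_1 .
$$

Here $L$ is of order $k^2$ as $k\to\infty$.

The same sampler started from $\rho_1$ has marginals $\rho_t$. Hence $\mathrm{TV}(q_t,\rho_t)\le\mathrm{TV}(p_1,\rho_1)\le a_1/4$. Using $|\sin|\ge\sin^2$, we also have $\mathrm{TV}(\rho_t,p_t)\ge(\frac18-o(1))a_t$. For fixed $t<1$ and large $k$, it follows that

$$
\mathrm{TV}(q_t,p_t)\ge\frac{a_t}{10}=\varepsilon^{\theta+o(1)},\qquad\theta=\frac{t(v+1)}{v+t}.
$$

Since $\theta\to t$ as $v\to\infty$, the exponent in (5) is optimal.

The test function $\sin(kx)/k$ gives $\mathsf d_1(\nu,p)\ge(\frac14-o(1))/k\ge c/\sqrt L$. This completes the proof of Theorem 2. ∎

### C.4 Proof of Remark 1

Pass to a subsequence along which the outputs converge weakly to some $\bar\nu$. By Theorem 1, $q_{t_0}\to\bar\nu_{t_0}$ weakly. By (10), $\|w_{t_0}\|\to0$. For $F\in C_c^\infty(U;\mathbb R^d)$,

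$$
\int(\operatorname{div}F+F\cdot\nabla\log p_{t_0})\,dq_{t_0}=\int F\cdot(\nabla\log p_{t_0}-s+w)\,dq_{t_0}\longrightarrow0 .
$$

Thus $\nabla\log(\bar\nu_{t_0}/p_{t_0})=0$ on $U$. The ratio is real analytic on $\mathbb R^d$, so it is constant, and the constant is $1$. Taking Fourier transforms gives $\bar\nu=p$. ∎

## Appendix D. Proof of Theorem 3

The field (7) has the regularity of (A1) up to $t=0$, so (A3) holds. Put $u=t/(1+t)$.

**Consistency.** The first coordinate of the sampler is the exact reverse diffusion for $\mathcal N(0,1)$. Given the value $x_1$ at level $t$, its endpoint has law $\mathcal N(x_1/(1+t),u)$. Therefore

$$
g(x_1,t)=\lambda k^2\,\mathbb E\big[\cos kY_0^{(1)}\mid Y^{(1)}_t=x_1\big],\qquad\mathcal Dg=0 .
$$

Direct computation now gives

$$
\mathcal D\frac{x_1}{1+t}=0,\qquad\mathcal D\frac{x_2}{1+t}=\frac g{(1+t)^2}=\mathcal D\frac g{1+t}. \tag{16}
$$

Hence $\mathcal Ds=0$ and $\mathcal Dh=0$. Since $\nabla h$ is bounded and $h(x,0)=x$, the denoiser is consistent from every starting point. Also $h-h^*=(0,ug)$, and $\frac12\le u\le1$ for $t\ge1$. This gives the stated uniform bound.

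**The output.** By (16) and Itô's formula, $Y_0^{(2)}=N+Z$, where

$$
N=\frac{Y_T^{(2)}}{1+T}+\int_0^T\frac{dB_t^{(2)}}{1+t},\qquad Z=\int_0^T\frac{g_t}{(1+t)^2}\,dt .
$$

The variable $N$ is standard Gaussian. It is independent of $Z$, which depends only on the first coordinate.

Change variables to $u\in[0,U]$, where $U=T/(1+T)\ge\frac12$, and let $G_u$ denote $g_t$. Then $Z=\int_0^UG_u\,du$. Since $|G_u|\le\lambda k^2e^{-k^2u/2}$, we have $|Z|\le2\lambda$.

The martingale property gives $\mathbb E[G_uG_{u'}]=\mathbb EG_u^2$ for $u'\le u$. The squared cosine of a centered Gaussian has mean at least $\frac12$, so $\mathbb EG_u^2\ge\frac12\lambda^2k^4e^{-k^2u}$. Because $k^2U\ge2$,

$$
\mathbb EZ^2=2\int_0^Uu\,\mathbb EG_u^2\,du\ge\lambda^2\int_0^2ye^{-y}dy\ge\frac{\lambda^2}2 .
$$

This is the excess second moment. Next, $\mathbb E|Z|\ge\mathbb EZ^2/(2\lambda)\ge\lambda/4$, so

$$
W_1(\nu,p)\ge\mathbb E|N+Z|-\mathbb E|N|\ge\mathbb E|Z|-1\ge\frac\lambda4-1 .
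$$

For $\lambda=T=1$, use $1-\cos z\ge z^2/3$ on $[-2,2]$:

$$
\mathsf d_1(\nu,p)\ge\mathbb E\cos N-\mathbb E\cos(N+Z)=e^{-1/2}\,\mathbb E(1-\cos Z)\ge\frac{e^{-1/2}}6>\frac1{10}.
$$

This completes the proof. ∎

## Appendix E. Proof of Theorem 4

The identity (8) controls the curl with weight $t^2$, whereas Theorem 1 needs weight $t$. We therefore use (12) above a small level $\delta$, and show separately that the sampler moves little below $\delta$.

We repeatedly use the integration by parts formula

$$
\mathbb E(\operatorname{div}F)_t=-\mathbb E\big[F_t\cdot(s_t-w_t)\big]. \tag{17}
$$

By Lemma 1 and a cutoff, it holds for every $C^1$ field $F$ such that $F$ and $\operatorname{div}F$ grow at most linearly.

**Step 1: The identity.** Let $J=\nabla h=I+t\nabla s$. We have

$$
\mathcal D|h|^2=2h\cdot R+|J|^2,\qquad\mathcal D\operatorname{div}h=\operatorname{div}R-\operatorname{tr}(J\nabla s).
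$$

The second formula gives $\mathcal D(t\operatorname{div}h)=t\operatorname{div}R-\operatorname{tr}(J^2)$. Since $|J|^2-\operatorname{tr}(J^2)=\frac12|J-J^\top|^2$,

$$
\mathcal D\big(|h|^2+t\operatorname{div}h\big)=\tfrac12t^2|A|^2+2h\cdot R+t\operatorname{div}R .
$$

Put $M(t)=\mathbb E(|h|^2+t\operatorname{div}h)_t$. By (17) and $ts=h-x$,

$$
M(t)=\mathbb E\big[h_t\cdot(Y_t+tw_t)\big]. \tag{18}
$$

Write $V_\delta=\int_\delta^1t^2\|A_t\|^2dt$. Itô's formula, together with (17) for $F=R$, gives

$$
M(\delta)-M(1)=\tfrac12V_\delta+\int_\delta^1\mathbb E\big[R_t\cdot(h_t+Y_t+tw_t)\big]dt . \tag{19}
$$

Let $\varepsilon_0=\varepsilon_{\rm init}+\varepsilon_{\rm loc}$. By (10),

$$
t\|w_t\|\le\sqrt t\,\varepsilon_0+\Big(t^2\int_t^1\|A_u\|^2du\Big)^{1/2}\le\varepsilon_0+\sqrt{V_t}. \tag{20}
$$

The norms $\|h_t\|$ and $\|Y_t\|$ are bounded on $(0,1]$, by (A1)–(A3). So (18)–(20) imply $V_\delta\le K(1+\sqrt{V_\delta})$, with $K$ independent of $\delta$. Hence $V:=\int_0^1t^2\|A_t\|^2dt$ is finite.

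Dominated convergence in the middle expression of (20) now shows that $\delta\|w_\delta\|\to0$. By (18) and (A3), $M(\delta)\to\mathbb E|Y_0|^2$.

At level $1$ we have $w_1=h_1-h_1^*$ and $\mathbb E[h_1^*\cdot Y_1]=\mathbb E|X|^2$. Thus (18) gives

$$
M(1)=\mathbb E|X|^2+\mathbb E\big[(h_1-h_1^*)\cdot(h_1+Y_1)\big].
$$

Letting $\delta\downarrow0$ in (19) proves (8).

**Step 2: The curl energy.** Assume the hypothesis of (ii). Then $\varepsilon_0\le m\varepsilon_0\le\beta\le\frac12$, $\|Y_0\|\le m$, and $\|Y_1\|=m$. By (13), $\|h_t\|\le2m$. Since $\mathcal D(x/t)=h/t^2$,

$$
Y_t=tY_1+t\int_t^1\frac{h_u}{u^2}\,du+t\int_t^1\frac{dB_u}u .
$$

Therefore $\|Y_t\|\le tm+2(1-t)m+\sqrt{dt(1-t)}\le3m$.

Insert these bounds and (20) into (8). With $\Delta_+=(\mathbb E|Y_0|^2-\mathbb E|X|^2)_+$,

$$
\tfrac12V\le\Delta_++5m\varepsilon_0+\varepsilon_0\big(\varepsilon_0+\sqrt V\big)\le\Delta_++7m\varepsilon_0+\tfrac14V .
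$$

Hence $V\le28\beta$. By (20), $t\|w_t\|\le7\sqrt\beta$.

**Step 3: Levels above $\delta$.** By (10) and (14),

$$
\Big(\int_\delta^1\|w_t\|^2dt\Big)^{1/2}\le2\varepsilon_0+\sqrt{V/\delta}\le8\sqrt{\beta/\delta}.
$$

So (12) gives

$$
\mathrm{TV}(q_t,\,q_\delta*\gamma_{t-\delta})\le\zeta:=4\sqrt{\beta/\delta},\qquad\delta\le t\le1 . \tag{21}
$$

At $t=1$ this reads $\mathrm{TV}(p_\delta*\gamma_{1-\delta},\,q_\delta*\gamma_{1-\delta})\le\zeta$.

To prove the second bound in (9), put $L=\log(1/\beta)$ and $\delta=t/(2+L)$. Then

$$
\zeta\le Ct^{-1/2}(1+L)^{1/2}\beta^{t/2},
$$

so the claim is trivial if $\zeta\ge1$. Otherwise apply Lemma 2(a) to $p_\delta$ and $q_\delta$, with $S=1-\delta$ and $a=\delta$, at level $t-\delta$:

$$
\mathrm{TV}(p_t,\,q_\delta*\gamma_{t-\delta})\le(1+L)^{d/2}\zeta^{\,t-2\delta}\le4e\,\delta^{-1/2}(1+L)^{d/2}\beta^{t/2}.
$$

The last step uses $\beta^{-\delta}\le e$. Adding (21) gives the claim.

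**Step 4: Levels below $\delta$.** Taking $F(x)=x$ in (17) gives

$$
\mathbb E|Y_t|^2-\mathbb E[Y_t\cdot h_t]=td-t\,\mathbb E[Y_t\cdot w_t].
$$

Combine this with (18) and with $\mathbb E[Y_0\mid Y_t]=h_t-b_t$. The result is

$$
\|Y_0-Y_t\|^2=td+\big(\mathbb E|Y_0|^2-M(t)\big)+t\,\mathbb E\big[(h_t-Y_t)\cdot w_t\big]+2\,\mathbb E[Y_t\cdot b_t].
$$

The second term is at most $C\beta$, by (19) and Step 2. The fourth is at most $6m\varepsilon_{\rm loc}\le6\beta$, by (13). Since $\|h_t-Y_t\|\le\|Y_0-Y_t\|+\varepsilon_{\rm loc}$, the third is at most $7\sqrt\beta\,(\|Y_0-Y_t\|+\beta)$. Absorbing it into the left side gives

$$
\|Y_0-Y_t\|^2\le2td+C\beta . \tag{22}
$$

Now take $\delta=\sqrt{\beta/d}$, so that $\zeta=4(d\beta)^{1/4}$. By (22) and the direct coupling of $p$ with $p_\delta$,

$$
\mathsf d_\ell(\nu,q_\delta)+\mathsf d_\ell(p_\delta,p)\le C(d\beta)^{1/4}.
$$

Let $L'=\log(1/(d\beta))$. If $L'\ge8$, then Lemma 2(b), with $S=1-\delta$ and $K^2=L'/8$, gives $\mathsf d_\ell(q_\delta,p_\delta)\le C_\ell/\sqrt{L'}$. If $L'<8$, this bound is trivial. The triangle inequality proves the first bound in (9). ∎
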